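\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{A converse of the Gibbs-Bogoliubov inequality on the Nishimori line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quenched pressure of an Ising spin glass with Gaussian randomness is jointly convex in the bond parameters along the Nishimori line, which yields a Gibbs-Bogoliubov inequality.
We ask whether such an inequality can hold without the Nishimori condition.
We consider independent couplings of finite mean, drawn from a one-parameter family of distributions that starts differentiably from zero coupling and whose randomness appears at first order in the parameter.
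No symmetry is assumed.
We prove that if the pressure is convex on every series-parallel graph, then every distribution in the family satisfies the Nishimori condition, and the family is Gaussian to first order at weak coupling.
It follows that, among continuous families of finite mean in which the parameters of parallel bonds add, only two kinds satisfy a Gibbs-Bogoliubov inequality on all graphs: nonrandom couplings and Gaussian couplings on the Nishimori line.
It also follows that diluted models at finite temperature violate joint convexity in the bond concentrations on some graph, even on the Nishimori line.
\end{abstract}
\maketitle

\section{Introduction}
Many variational bounds in statistical physics express the fact that a convex function lies above its tangent planes.
The Gibbs-Bogoliubov (GB) inequality is the basic example, the convex function being $\log Z$ and the variables being the couplings~\cite{Griffiths}.
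Okuyama and Ohzeki~\cite{OO} found a second inequality of this type.
For Gaussian randomness on the Nishimori line~\cite{Nishimori,Nishimori2}, each bond carries one parameter, which is both the mean and the variance of its dimensionless coupling.
Starting from the derivative formulas of Ref.~\cite{MNC}, they showed that the pressure $\E[\log Z]$ is jointly convex in these parameters.
The resulting bound is exact for mean-field models in the thermodynamic limit.
In information theory, this convexity corresponds to the concavity of the mutual information of Gaussian channels~\cite{PP}, and it has been used to solve large classes of mean-field inference problems~\cite{CMX,CCM}.

These works assume the Nishimori condition and deduce convexity.
The GB inequality, however, can be written down for any family of coupling distributions, and its statement does not refer to gauge symmetry.
This suggests the opposite question: Does the GB inequality itself force a spin glass onto the Nishimori line?

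We show that it does.
Our assumptions are that the couplings are independent and have finite mean, and that the moments of their hyperbolic tangents are differentiable at zero parameter, with a positive derivative for the second moment.
The last condition distinguishes the inequality of Ref.~\cite{OO} from the quenched average of the conventional one.
Under these assumptions, convexity on all series-parallel graphs implies the Nishimori condition at every value of the parameter.
It also implies that the randomness is Gaussian to first order at weak coupling.
For continuous families in which the parameters of parallel bonds add, this gives a complete classification: the conventional GB inequality and that of Ref.~\cite{OO} are the only ones.

The closest earlier result is due to Kireeva and Mourrat~\cite{KM}, who showed that concavity of the mutual information can fail for non-Gaussian channels.
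Their example consists of one bit and two asymmetric channels, so it lacks the gauge symmetry of the Nishimori line.
With this symmetry, no one-spin example of their kind exists (Remark~\ref{rem-one}), and our proof uses long chains instead.
Away from the Nishimori line, Mourrat~\cite{Mourrat} observed that the one-body pressure of a biased spin can be neither convex nor concave in the variance of a Gaussian field.
For centered Gaussian couplings, the pressure is now known to be concave in the variances (see Lemma 1.1 of Ref.~\cite{Concave}).
Each of these results concerns a given type of randomness, whereas we determine the randomness from the inequality.

The paper proceeds as follows.
Section II introduces the setting and proves the theorems.
Section III treats Gaussian, $\pm J$, and diluted models.
Section IV discusses the scope of the results.

\section{Definitions and results}
Let $\Omega$ be a finite set of sites with spins $S_i=\pm1$, and put $S_A=\prod_{i\in A}S_i$.
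For a collection $G$ of subsets of $\Omega$, the pressure is
\begin{equation}
P_G(x)=\E\Big[\log\Tr\exp\Big(\sum_{A\in G}K_AS_A\Big)\Big],\qquad x=\{x_A\}_{A\in G}.
\end{equation}
The couplings $K_A=\beta_AJ_A$ are independent, and $K_A$ has distribution $\rho_{x_A}$.
Here $\{\rho_x\}_{0\le x<x_*}$, with $0<x_*\le\infty$, is a fixed family of distributions on $\mathbb{R}$.
We write $\E_x$ for the average over $\rho_x$ and use the following assumptions.
\begin{itemize}
\item[(A1)] $\rho_0=\delta_0$, and $\E_x|K|<\infty$ for every $x$.
\item[(A2)] The limit $a_k=\lim_{x\downarrow0}x^{-1}\E_x[\tanh^kK]$ exists and is finite for every $k\ge1$.
\item[(A3)] $a_2>0$.
\end{itemize}
Note that $|a_k|\le a_2$ for $k\ge2$.

We say that the GB inequality holds on $G$ if there are real coefficients $D_A(y)$ such that
\begin{equation}
P_G(x)\ge P_G(y)+\sum_{A\in G}(x_A-y_A)D_A(y) \label{GB}
\end{equation}
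for all $x$ and $y$.
The model $y$ is the trial model, and an interaction absent from either model has parameter zero there.
Theorem 2 of Ref.~\cite{OO} states that Eq.~(\ref{GB}) holds on every $G$ when $\rho_x$ is the Gaussian distribution $\mathcal{N}(x,x)$, with $D_A(y)=\frac12\E[1+\langle S_A\rangle_y]$ and $\langle\cdots\rangle_y$ the thermal average in the trial model.

Equation (\ref{GB}) makes $P_G$ a supremum of affine functions, and hence convex.
We need this only for a small class of two-body models.
A series-parallel graph is a graph with two terminals that is built from single bonds by series and parallel connections.
We call the family $\{\rho_x\}$ \emph{convex} if $P_G$ is convex for every series-parallel graph $G$ without multiple bonds.

A random coupling $K$ with distribution $\rho$ satisfies the \emph{Nishimori condition} if the measure $e^{-K}\rho(dK)$ is invariant under $K\to-K$.
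For Gaussian $J_A$ with mean $J_{A0}$ and variance $\sigma_A^2$, this is the usual relation $\beta_A=J_{A0}/\sigma_A^2$.
Since $1-\tanh K=e^{-K}/\cosh K$, and a finite measure on $[-1,1]$ is symmetric exactly when its odd moments vanish, the condition is equivalent to
\begin{equation}
\E[\tanh^{2j-1}K]=\E[\tanh^{2j}K]\qquad(j\ge1). \label{NL}
\end{equation}

By a \emph{network} we mean a series-parallel graph without multiple bonds, whose terminals $u,v$ are not adjacent, together with a choice of bond parameters.
Tracing out the other spins leaves a weight proportional to $e^{hS_uS_v}$.
We call $h$ the \emph{effective coupling} of the network.
It has finite mean because $|h|\le\sum_A|K_A|$.
Series and parallel connections of networks are again networks.
In a parallel connection the independent couplings $h$ add, and in a series connection the variables $\tanh h$ multiply.

We next prepare a representation of $f(h)=\log\cosh h$.
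The Fourier transform of $f''(h)=1/\cosh^2h$ is $\pi\omega/\sinh(\pi\omega/2)$, so that
\begin{equation}
f(h)=\int_{\mathbb{R}}(1-\cos\omega h)\,\nu(d\omega),\qquad
\nu(d\omega)=\frac{d\omega}{2\omega\sinh(\pi\omega/2)}. \label{fourier}
\end{equation}
Let $\mathcal{H}$ be the Hilbert space of real sequences $b=(b_k)_{k\ge1}$ with inner product $(b,b')=\sum_kb_kb'_k/k$.
For real $g$, put $\tau(g)=(\tanh^kg)_{k\ge1}$.
These vectors span a dense subspace, because a power series that vanishes on $(-1,1)$ is zero.
Moreover,
\begin{align}
(\tau(g),\tau(g'))&=-\log(1-\tanh g\tanh g')=f(g)+f(g')-f(g-g')\nonumber\\
&=\int(e^{i\omega g}-1)(e^{-i\omega g'}-1)\,\nu(d\omega).
\end{align}
Hence $\tau(g)\mapsto e^{i\omega g}-1$ extends to a real-linear isometry $U:\mathcal{H}\to L^2(\nu)$.
We have $\|\tau(g)\|^2\le2|g|$.
Thus, for random $g$ with finite mean, $\E\tau(g)$ belongs to $\mathcal{H}$ and $U\E\tau(g)=\E e^{i\omega g}-1$.

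For random $h$ with finite mean, we define a bounded bilinear form on $\mathcal{H}$ by
\begin{equation}
B_h(b,b')=-\int\re\big[\E[e^{i\omega h}]\,(Ub)(Ub')\big]\,d\nu .
\end{equation}
If $h,g,g'$ are independent and have finite mean, Eq.~(\ref{fourier}) gives
\begin{equation}
B_h(\E\tau(g),\E\tau(g'))=\E\big[f(h+g+g')-f(h+g)-f(h+g')+f(h)\big]. \label{second-diff}
\end{equation}
For $h=0$ and nonrandom $g,g'$, the right-hand side is $\log(1+\tanh g\tanh g')$.
By density,
\begin{equation}
B_0(b,b)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}\,b_k^2. \label{B0}
\end{equation}
Finally, let $\mathcal{V}\subset\mathcal{H}$ be the closed linear span of the sequences $(a_k\E[\tanh^kg])_{k\ge1}$, where $g$ ranges over all effective couplings.
The following lemma is the only place where convexity is used.

\begin{lemma}[consequence of convexity]\label{lem}
Suppose that $\{\rho_x\}$ satisfies (A1) and (A2) and is convex.
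Then $B_h(b,b)\ge0$ for every effective coupling $h$ and every $b\in\mathcal{V}$.
\end{lemma}
\begin{proof}
Take networks with effective couplings $g_1,\dots,g_r$, and put $b^{(i)}_k=a_k\E[\tanh^kg_i]$.
Fix $s\in[0,\infty)^r$ and a large integer $M$.
A branch of type $i$ consists of one bond with parameter $s_i/M$ in series with a copy of the $i$th network.
We connect $M$ branches of each type in parallel with the network of $h$, and denote the pressure by $P_M(s)$.

For a parallel connection of networks with partition functions $Z_j$ and effective couplings $h_j$, we have
\begin{equation}
\log Z=\sum_j\log Z_j+f\Big(\sum_jh_j\Big)-\sum_jf(h_j)+\mathrm{const}.
\end{equation}
Attaching a bond $K$ in series multiplies the partition function of a network by $2\cosh K$.
With $c(x)=\E_xf(K)$ and $\varphi=\E e^{i\omega h}$, Eq.~(\ref{fourier}) therefore gives
\begin{equation}
P_M(s)-P_M(0)=M\sum_ic(s_i/M)-\int\re\Big[\varphi\prod_i(1+u_i)^M-\varphi-M\sum_iu_i\Big]d\nu . \label{PM}
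\end{equation}
Here $1+u_i$ is the characteristic function of the effective coupling of a branch of type $i$.
Equivalently, $u_i$ is the image under $U$ of the sequence $\E_{s_i/M}[\tanh^kK]\,\E[\tanh^kg_i]$.

We let $M\to\infty$.
Up to a constant, $c$ is the pressure of a single bond.
It is thus convex and nonnegative with $c(0)=0$, and the first term of Eq.~(\ref{PM}) tends to a linear function of $s$.
By (A2), the numbers $M\E_{s_i/M}[\tanh^kK]$ tend to $s_ia_k$ and are bounded uniformly in $k$ and large $M$.
Dominated convergence in $\mathcal{H}$ gives $Mu_i\to s_iUb^{(i)}$ in $L^2(\nu)$.

For complex numbers with $|1+z_j|\le1$, telescoping gives
\begin{equation}
\Big|\prod_j(1+z_j)-1-\sum_jz_j\Big|\le\frac12\Big(\sum_j|z_j|\Big)^2 .
\end{equation}
The integrand in Eq.~(\ref{PM}) is therefore bounded by $\frac12(|\varphi-1|+\sum_i|Mu_i|)^2$, which converges in $L^1(\nu)$.
We apply the generalized dominated convergence theorem along subsequences on which all $Mu_i$ converge almost everywhere.
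With $\psi_s=\sum_is_iUb^{(i)}$, the integral tends to $\int\re[\varphi e^{\psi_s}-\varphi-\psi_s]d\nu$.
A pointwise limit of convex functions is convex, and $\int\re[(\varphi-1)\psi_s]d\nu$ is finite and linear in $s$.
Hence
\begin{equation}
\Phi(s)=-\int\re\big[\varphi\,(e^{\psi_s}-1-\psi_s)\big]d\nu
\end{equation}
is convex on $[0,\infty)^r$.

Since $\re u_i\le0$, we have $\re\psi_s\le0$, and so $|e^{\psi_s}-1-\psi_s|\le|\psi_s|^2/2$.
Dominated convergence now gives
\begin{equation}
\lim_{\epsilon\downarrow0}\frac{2\Phi(\epsilon s)}{\epsilon^2}=\sum_{i,j}s_is_jB_h(b^{(i)},b^{(j)}).
\end{equation}
This quadratic form is convex on $[0,\infty)^r$, so its matrix is positive semidefinite.
The claim follows from the continuity of $B_h$.
\end{proof}

The even terms in Eq.~(\ref{B0}) are negative.
Convexity is possible only if they cannot be separated from the odd terms, and this leads to our first result.

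\begin{theorem}[convexity implies the Nishimori condition]\label{thm-NL}
Suppose that $\{\rho_x\}$ satisfies (A1)--(A3) and is convex.
Then every $\rho_x$, and every effective coupling, satisfies the Nishimori condition.
\end{theorem}
\begin{proof}
Let $g$ be an effective coupling that is not almost surely zero, and put $T=\tanh g$ and $q_k=\E[T^k]$.
Connecting $p\ge1$ copies of its network in series shows that $(a_kq_k^p)_{k\ge1}\in\mathcal{V}$.

We first prove that $q_1=q_2$.
Otherwise, the sequence
\begin{equation}
b_k=a_k\Big(\frac{q_k}{q_2}\Big)^p\,\frac{q_k-q_1}{q_2-q_1}
\end{equation}
belongs to $\mathcal{V}$ and has $b_1=0$ and $b_2=a_2$.
For $k\ge3$, we have $|b_k|\le C|q_k|\lambda^{p-1}$, where $\lambda=\E|T|^3/q_2<1$ and $C$ does not depend on $k$ or $p$.
Since $(q_k)\in\mathcal{H}$, Eq.~(\ref{B0}) gives $B_0(b,b)\to-a_2^2/2<0$ as $p\to\infty$.
This contradicts Lemma~\ref{lem}, because $h=0$ is the effective coupling of a network with zero parameters.
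We have thus shown that
\begin{equation}
\E[\tanh h]=\E[\tanh^2h]\quad\text{for every effective coupling } h. \label{first-id}
\end{equation}

Next, put $\Delta_j=q_j-q_{j+1}$.
Let $l\ge1$, and assume that $\Delta_j=0$ for odd $j\le2l-1$.
We prove that $\Delta_{2l+1}=0$.
Connect the network of $g$ in parallel with $p$ further copies in series.
The hyperbolic tangent of the resulting effective coupling is $m=(T+z)/(1+Tz)$, where $z$ is a product of $p$ independent copies of $T$.
We have
\begin{align}
m-m^2&=\frac{(T+z)(1-T)(1-z)}{(1+Tz)^2}=(1-z)\sum_{j=0}^{2l}\gamma_j(T)z^j+O(|z|^{2l+1}),\label{expand}\\
\gamma_j(T)&=(-1)^j(1-T)\big[(j+1)T^{j+1}-jT^{j-1}\big],
\end{align}
where the last term is absent for $j=0$.
The remainder is uniform in $T,z\in(-1,1)$.
For $|z|\le1/2$ this follows from $|\gamma_j|\le4j+2$, and for $|z|>1/2$ from $|m-m^2|\le2$.
Averaging Eq.~(\ref{expand}) and using Eq.~(\ref{first-id}), we obtain
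\begin{equation}
0=\sum_{j=0}^{2l}(-1)^j\big[(j+1)\Delta_{j+1}-j\Delta_{j-1}\big](q_j^p-q_{j+1}^p)+O\big((\E|T|^{2l+1})^p\big).
\end{equation}
The terms with odd $j$ vanish because $q_j=q_{j+1}$.
For even $j<2l$, the square bracket vanishes.
Only $(2l+1)\Delta_{2l+1}(q_{2l}^p-q_{2l+1}^p)$ remains.
Since $\E|T|^{2l+1}<q_{2l}$, dividing by $q_{2l}^p$ and letting $p\to\infty$ gives $\Delta_{2l+1}=0$.

By induction, every effective coupling satisfies Eq.~(\ref{NL}).
For a chain of three bonds with parameter $x$, this reads $(\E_x[\tanh^{2j-1}K])^3=(\E_x[\tanh^{2j}K])^3$.
Hence $\rho_x$ also satisfies Eq.~(\ref{NL}).
\end{proof}

The Nishimori condition makes $B_0$ nonnegative on $\mathcal{V}$, but this is not enough for convexity.
A suitable nonzero $h$ gives a second restriction.

\begin{theorem}[convexity implies Gaussian behavior at weak coupling]\label{thm-G}
Suppose that $\{\rho_x\}$ satisfies (A1)--(A3) and is convex.
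Then $a_1=a_2$ and $a_k=0$ for all $k\ge3$.
That is, the numbers $a_k$ are those of the Gaussian family $\mathcal{N}(a_2x,a_2x)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm-NL} gives $a_{2j-1}=a_{2j}$, and $|a_k|\le a_4$ for $k\ge4$.
It therefore suffices to derive a contradiction from $a_4>0$.
All couplings that are added below are independent.

\emph{Step 1: two formulas for the entropy.}
Let $h$ have finite mean and satisfy the Nishimori condition.
Let $\alpha_h$ be its distribution multiplied by $e^{-h}$.
This is a symmetric measure of total mass $\E[1/\cosh h]$, so its Fourier transform $\hat\alpha_h$ is real.
Sums of such couplings again satisfy the Nishimori condition, and their measures $\alpha$ are convolved.
Let $\zeta_L$ take the values $\pm L$ with probabilities $e^{\pm L}/(2\cosh L)$, so that $\hat\alpha_{\zeta_L}(\omega)=\cos(\omega L)/\cosh L$.
We define
\begin{equation}
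H(h)=\E[\log(1+e^{-2h})],\qquad F_h(L)=H(h+\zeta_L)\cosh L .
\end{equation}

The symmetry of $\alpha_h$ gives $F_h(L)=\int\eta(y+L)\,\alpha_h(dy)$, where
\begin{equation}
\eta(y)=\tfrac12\big[e^{y}\log(1+e^{-2y})+e^{-y}\log(1+e^{2y})\big].
\end{equation}
This function satisfies $0<\eta(y)\le(1+|y|)e^{-|y|}$ and $\eta-\eta''=1/\cosh y$.
Fourier transformation yields
\begin{equation}
F_h(L)=\int_{\mathbb{R}}\hat\alpha_h(\omega)\cos(\omega L)\,w(\omega)\,d\omega,\qquad
w(\omega)=\frac{1}{2(1+\omega^2)\cosh(\pi\omega/2)}>0. \label{F-fourier}
\end{equation}

The second formula is the moment expansion familiar from coding theory~\cite{RU,KYMP}.
With $T=\tanh h$ and $\theta=\tanh\zeta_L$,
\begin{equation}
\log(1+e^{-2(h+\zeta_L)})=\log2-\log(1+T)-\log(1+\theta)+\log(1+T\theta).
\end{equation}
We expand the logarithms, which is allowed because $\sum_k\E|T|^k/k\le2\E|h|$.
Using Eq.~(\ref{NL}), we find
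\begin{equation}
F_h(L)=\cosh L\sum_{j\ge1}\frac{(1-\E[\tanh^{2j}h])(1-\tanh^{2j}L)}{2j(2j-1)}. \label{F-series}
\end{equation}
In particular, comparison with $h=0$ gives
\begin{equation}
0<F_h(L)\le\eta(L)\le(1+L)e^{-L}\qquad(L\ge0). \label{F-bound}
\end{equation}

\emph{Step 2: an inequality for every effective coupling.}
The Cauchy-Schwarz inequality gives $a_{2j}^2\le a_{2j-2}a_{2j+2}$ for $j\ge2$.
Thus $a_4>0$ implies $a_{2j}>0$ for all $j$.
We claim that $\mathcal{V}$ is then the whole subspace $\{b\in\mathcal{H}:b_{2j-1}=b_{2j}\text{ for all }j\}$.
It is contained in this subspace by Theorem~\ref{thm-NL}.
Suppose that $b$ in this subspace is orthogonal to $\mathcal{V}$.
By (A3) there is a nonzero effective coupling, and with its moments $q_k$ as before,
\begin{equation}
\sum_{j\ge1}\Big(\frac1{2j-1}+\frac1{2j}\Big)b_{2j}a_{2j}q_{2j}^p=0\qquad(p\ge1).
\end{equation}
The series converges absolutely, and $q_2>q_4>\cdots>0$.
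Letting $p\to\infty$ shows successively that $b_2=b_4=\cdots=0$, which proves the claim.

Consequently, $b=\E\tau(\zeta_L)+(v-1)\E\tau(\zeta_R)$ belongs to $\mathcal{V}$ for all $L,R>0$ and all real $v$.
We evaluate $B_h(b,b)$ by Eq.~(\ref{second-diff}).
There $f(y)$ may be replaced by $\log(1+e^{-2y})$, since their difference is affine.
By Eq.~(\ref{F-bound}), every entropy that contains $\zeta_R$ tends to zero as $R\to\infty$.
Lemma~\ref{lem} therefore gives
\begin{equation}
H(h+\zeta_L+\zeta_L')-2vH(h+\zeta_L)+v^2H(h)\ge0
\end{equation}
for all real $v$, where $\zeta_L'$ is a copy of $\zeta_L$.
By Eq.~(\ref{F-fourier}), the first term equals $[F_h(0)+F_h(2L)]/(2\cosh^2L)$.
The discriminant must be nonpositive, so every effective coupling $h$ satisfies
\begin{equation}
2F_h(L)^2\le F_h(0)\big[F_h(0)+F_h(2L)\big]. \label{key}
\end{equation}
We shall contradict this by constructing a network for which $F_h(L)$ is close to $F_h(0)$, while $F_h(2L)$ is much smaller.

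\emph{Step 3: parallel connection makes $F$ flat.}
Fix a nonzero effective coupling $g$ and write $\alpha=\alpha_g$.
Let $g_n$ be the effective coupling of $2n$ copies in parallel, and put
\begin{equation}
\epsilon_n=F_{g_n}(0)=\int\hat\alpha^{2n}w\,d\omega,\qquad r_n(L)=F_{g_n}(L)/\epsilon_n .
\end{equation}
By Eq.~(\ref{F-fourier}), $r_n(L)$ is the average of $\cos\omega L$ over a probability measure, so $r_n\le1$.
Since $|\hat\alpha|\le\hat\alpha(0)<1$, we have $\epsilon_n\to0$.

By the Cauchy-Schwarz inequality, $\epsilon_{n+1}/\epsilon_n$ is nondecreasing.
Its limit is therefore $\lim_n\epsilon_n^{1/n}=\sup_\omega\hat\alpha(\omega)^2=\hat\alpha(0)^2$.
It follows that
\begin{equation}
\int[1-r_n(L)]\,(\alpha*\alpha)(dL)=\hat\alpha(0)^2-\frac{\epsilon_{n+1}}{\epsilon_n}\longrightarrow0 .
\end{equation}
The measure $\alpha*\alpha$ gives positive mass to $(0,\infty)$.
Hence there is $\ell>0$ such that $r_n(\ell)\to1$ along a subsequence.
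Using $1-\cos jy\le j^2(1-\cos y)$, we obtain along the same subsequence
\begin{equation}
r_n(j\ell)\longrightarrow1\qquad\text{for every integer } j\ge1. \label{flat}
\end{equation}

We also need a bound on $d_j=1-\E[\tanh^{2j}g_n]$, which is increasing in $j$.
For an integer $k\ge1$, choose $L$ with $\cosh^2L=k$.
Then $\tanh^{2j}L\le e^{-1}$ for $j\ge k$, and Eq.~(\ref{F-series}) gives
\begin{equation}
\epsilon_n\ge F_{g_n}(L)\ge\sqrt{k}\,d_k(1-e^{-1})\sum_{j\ge k}\frac1{4j^2}\ge\frac{d_k}{7\sqrt{k}}. \label{d-bound}
\end{equation}

\emph{Step 4: series connection cuts $F$ off.}
Let $h$ be the effective coupling of $N$ copies of the network of $g_n$ in series, and put $s=N\epsilon_n$.
Then $1-\E[\tanh^{2j}h]=1-(1-d_j)^N$, and
\begin{equation}
0\le Nd_j-\big[1-(1-d_j)^N\big]\le\min\{Nd_j,(Nd_j)^2\}\le(Nd_j)^{3/2}\le(7s)^{3/2}j^{3/4},
\end{equation}
where the last step is Eq.~(\ref{d-bound}).
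We insert this into Eq.~(\ref{F-series}) and use $1-\tanh^{2j}L\le\min\{1,j/\cosh^2L\}$.
For every $L\ge0$,
\begin{align}
0\le s\,r_n(L)-F_h(L)&\le(7s)^{3/2}\cosh L\sum_{j\ge1}j^{-5/4}\min\Big\{1,\frac{j}{\cosh^2L}\Big\}\nonumber\\
&\le Cs^{3/2}(\cosh L)^{1/2}. \label{series-est}
\end{align}
Here $C$ is a numerical constant, obtained by splitting the sum at $j=\cosh^2L$.
Equations (\ref{F-bound}) and (\ref{series-est}) give
\begin{equation}
F_h(0)\le s,\qquad F_h(L)\ge s\big[r_n(L)-C\sqrt{se^{L}}\,\big],\qquad F_h(2L)\le(1+2L)e^{-2L}.
\end{equation}

Now fix a multiple $L$ of $\ell$ with $Ce^{-L/4}<1$, and take $N=\lceil e^{-3L/2}/\epsilon_n\rceil$.
Along the subsequence of Eq.~(\ref{flat}), we have $s\to e^{-3L/2}$ and $r_n(L)\to1$.
Dividing Eq.~(\ref{key}) by $s^2$ and passing to the limit, we arrive at
\begin{equation}
2\big(1-Ce^{-L/4}\big)^2\le1+(1+2L)e^{-L/2}.
\end{equation}
This is false for large $L$.
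Therefore $a_4=0$.
\end{proof}

In both the conventional GB inequality and that of Ref.~\cite{OO}, two parallel bonds with parameters $x$ and $y$ are equivalent to one bond with parameter $x+y$.
We call $\{\rho_x\}_{x\ge0}$ \emph{additive} if $\rho_{x+y}=\rho_x*\rho_y$ and $\rho_x\to\rho_0=\delta_0$ weakly as $x\downarrow0$.
For such families, (A2) and (A3) need not be assumed, and the answer is complete.

\begin{theorem}[classification of additive Gibbs-Bogoliubov inequalities]\label{thm-class}
For an additive family with finite means, the following are equivalent.
\begin{itemize}
\item[(i)] The GB inequality (\ref{GB}) holds on every finite collection $G$ of interactions.
\item[(ii)] The family is convex.
\item[(iii)] Either $\rho_x=\delta_{\mu x}$ for some real $\mu$, or $\rho_x=\mathcal{N}(\sigma^2x,\sigma^2x)$ for some $\sigma>0$.
\end{itemize}
\end{theorem}
\begin{proof}
We have already seen that (i) implies (ii).
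In the two cases of (iii), statement (i) is the conventional GB inequality and Theorem 2 of Ref.~\cite{OO}, respectively, after a linear change of the parameter.

Assume (ii).
An additive family consists of the distributions of a L\'evy process~\cite{Sato}.
Let $\mu$, $\sigma^2$, and $\Lambda$ be its drift, Gaussian variance, and L\'evy measure.
For a function $\phi$ that is bounded and continuous together with its first two derivatives, Dynkin's formula gives
\begin{align}
\lim_{x\downarrow0}\frac{\E_x\phi(K)-\phi(0)}{x}
={}&\mu\phi'(0)+\frac{\sigma^2}{2}\phi''(0)\nonumber\\
&+\int\big[\phi(y)-\phi(0)-y\phi'(0)1_{|y|\le1}\big]\Lambda(dy).
\end{align}
Thus (A2) holds, with $a_2=\sigma^2+\int\tanh^2y\,\Lambda(dy)$ and $a_4=\int\tanh^4y\,\Lambda(dy)$.
If $a_2=0$, then $\sigma=0$ and $\Lambda=0$, so $\rho_x=\delta_{\mu x}$.
If $a_2>0$, Theorem~\ref{thm-G} gives $\Lambda=0$, and then $\mu=a_1=a_2=\sigma^2$.
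\end{proof}

\begin{remark}
Assumption (A3) cannot be dropped from Theorem~\ref{thm-NL}.
If $K=xJ$, where $J$ has any fixed distribution with finite mean, then $a_2=0$ and $\log Z$ is convex for each sample.
In this case Eq.~(\ref{GB}) is the quenched average of the conventional GB inequality.
\end{remark}

\begin{remark}\label{rem-one}
The obstruction in Theorem~\ref{thm-G} is invisible for one spin.
Let the spin feel several independent fields from possibly different additive families, each of which has finite means and satisfies the Nishimori condition.
For the $i$th field, $\hat\alpha(\omega)=e^{-x_i\chi_i(\omega)}$ with real $\chi_i$.
By Eq.~(\ref{F-fourier}), the pressure is a linear function plus $\int e^{-\sum_ix_i\chi_i}w\,d\omega$, which is convex.
\end{remark}

\section{Examples}
We now examine the standard types of randomness.
For Gaussian randomness, we also give an explicit violation in which the trial function is just a random field.

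\subsection{Gaussian randomness off the Nishimori line}
Let $\rho_x=\mathcal{N}(\kappa x,x)$, where $\kappa=J_{A0}/(\beta_A\sigma_A^2)$.
The Nishimori line is $\kappa=1$.
Gaussian integration by parts shows that the coefficient of the tangent plane in Eq.~(\ref{GB}) is
\begin{equation}
D_A(y)=\kappa\,\E[\langle S_A\rangle_y]+\tfrac12\big(1-\E[\langle S_A\rangle_y^2]\big). \label{DA}
\end{equation}
By Theorem~\ref{thm-NL}, the GB inequality fails on some graph for every $\kappa\ne1$.
This includes arbitrarily large $\kappa$, although the limit $\kappa\to\infty$ at fixed $\kappa x$ is the pure ferromagnet, for which it holds.

To see the failure directly for $\kappa\ge0$, consider a central spin and $M$ outer spins.
In both the true and the trial model, each outer spin feels a field $h_j$ with distribution $\rho_1$.
Put $m=\E[\tanh h_j]\ge0$ and $q=\E[\tanh^2h_j]$.
Symmetrizing the Gaussian integral gives
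\begin{equation}
m-q=e^{-\kappa^2/2}\int Dz\,\frac{\tanh z\,\sinh((\kappa-1)z)}{\cosh z},
\end{equation}
where $Dz$ is the standard Gaussian measure.
Thus $m\ne q$ for $\kappa\ne1$.

In the true model, the central spin has no field and is joined to each outer spin by a bond $K_j$ with parameter $s/M$.
In the trial model, there are no bonds and the central spin has a field with parameter $y$.
Tracing out the $j$th outer spin of the true model produces the field
\begin{equation}
\xi_j=\artanh(\tanh K_j\tanh h_j)=K_j\tanh h_j+O(|K_j|^3)
\end{equation}
on the central spin, together with the factor $2\cosh h_j\cosh K_j/\cosh\xi_j$.
Define $\psi(\mu,v)=\int Dz\log2\cosh(\mu+\sqrt{v}z)$.
Given $\{h_j\}$, the sum $\sum_jK_j\tanh h_j$ is Gaussian.
By the law of large numbers, the true pressure $P$ therefore satisfies
\begin{equation}
\lim_{M\to\infty}\big[P-M\psi(\kappa,1)\big]=\psi(\kappa sm,sq)+\frac{s}{2}(1-q).
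\end{equation}

Let $\Gamma$ be the left-hand side of Eq.~(\ref{GB}) minus its right-hand side, in the limit $M\to\infty$.
Using Eq.~(\ref{DA}), we find
\begin{align}
\Gamma&=\psi(\kappa sm,sq)-\psi(\kappa y,y)-\kappa(sm-y)\,\partial_\mu\psi(\kappa y,y)-(sq-y)\,\partial_v\psi(\kappa y,y)\nonumber\\
&=\frac{\kappa^2}{2}(sm-y)^2-\frac14(sq-y)^2+O\big((s+y)^3\big),
\end{align}
because the Hessian of $\psi$ at the origin is $\mathrm{diag}(1,-1/2)$.
The choice $y=sm$ yields
\begin{equation}
\Gamma=-\frac{s^2}{4}(m-q)^2+O(s^3).
\end{equation}
Hence the mean-field bound is violated for small $s$ and large $M$.
To leading order, the violation is proportional to the square of the defect in the Nishimori identity $m=q$.

The choice $y=sq$ gives $\Gamma>0$ for small $s$ when $\kappa\ne0,1$, so the reversed inequality also fails for these $\kappa$.
At $\kappa=0$ the reversed inequality holds, by the concavity in the variances~\cite{Concave}.
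Among all $\kappa\ge0$, the tangent plane is therefore a bound of fixed direction for all models exactly when $\kappa=0$ or $\kappa=1$.

\subsection{$\pm J$ and diluted models}
For the $\pm J$ model, let $K=\sqrt{x}$ with probability $p(x)$ and $K=-\sqrt{x}$ otherwise.
Suppose that $(2p(x)-1)/\sqrt{x}$ has a finite limit as $x\downarrow0$.
Then (A1)--(A3) hold.
Theorem~\ref{thm-NL} shows that the family can be convex only if $2p(x)-1=\tanh\sqrt{x}$ for every $x$, which is the Nishimori line.
On this line $a_4=0$, and our theorems do not decide convexity.

Next, fix a distribution $\pi\ne\delta_0$ with finite mean, and let $x$ be the bond concentration:
\begin{equation}
\rho_x=(1-x)\delta_0+x\pi .
\end{equation}
Here $a_k=\int\tanh^kK\,\pi(dK)$, so $a_4>0$.
By Theorem~\ref{thm-G}, the GB inequality fails on some series-parallel graph, whether or not $\pi$ satisfies the Nishimori condition.
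No change of parameter with a finite positive slope at $x=0$ can restore it.

The same conclusion holds if each bond is the sum of a Poisson number, with mean $x$, of independent couplings from $\pi$.
When $\pi$ is the distribution of $\zeta_L$ with $L>0$, this model describes uniformly distributed spins whose products $S_iS_j$ are observed a Poisson number of times through a binary symmetric channel.
The mutual information between the spins and the observations is $|\Omega|\log2+\sum_A\E K_A-P_G(x)$, and $\E K_A$ is linear in $x_A$.
Thus, for every error probability in $(0,1/2)$, there is a graph on which the mutual information is not jointly concave in the observation rates.
This extends the breakdown found in Ref.~\cite{KM} to a single symmetric channel.

\subsection{models on the square lattice}
Finally, the failure is not caused by the large coordination numbers of our networks.
Consider an additive family with finite positive mean that is not listed in Theorem~\ref{thm-class}(iii).
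Let $G$ be a series-parallel graph on which its pressure is not convex.
Since $G$ is planar, it is a minor of a finite box of the square lattice~\cite{RST}.
In other words, the box contains disjoint trees, one for each site of $G$, and a bond joining the corresponding trees for each $A\in G$.

We give parameter $x_A$ to these joining bonds, parameter $R$ to the bonds of the trees, and parameter zero to all others.
The pressure of the box, minus its value at $x=0$, is $\E[\log\langle\exp\sum_AK_AS_A\rangle_R]$.
Here the sum runs over the joining bonds, and $\langle\cdots\rangle_R$ is the thermal average for the trees alone.
As $R\to\infty$, the couplings in the trees tend to $+\infty$ in probability, while the logarithm is bounded in absolute value by $\sum_A|K_A|$.
The expression therefore tends to $P_G(x)-P_G(0)$.
Hence convexity fails for the nearest-neighbor model on this box at some finite $R$.

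\section{Discussions}
The Nishimori line is usually introduced through gauge symmetry or Bayes-optimal inference.
We have shown that it can also be recovered from a variational inequality.
Under (A1)--(A3), joint convexity of the pressure on series-parallel graphs implies the Nishimori condition and Gaussian behavior at weak coupling.
Among additive families with finite means, the inequality of Ref.~\cite{OO} is the only random counterpart of the conventional GB inequality.

Our results concern inequalities that hold for all choices of the bond parameters.
They do not exclude convexity along particular directions, or particular bounds for particular models.
For nonadditive families, Theorems~\ref{thm-NL} and \ref{thm-G} give necessary conditions only.
The question of Ref.~\cite{OO} about other randomness on the Nishimori line thus has a negative answer for bond dilution and for all non-Gaussian additive families with finite means.
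We have not settled it for the undiluted $\pm J$ model.

Finiteness of the couplings is also essential.
Suppose that a bond is infinitely ferromagnetic with probability $1-e^{-x}$ and absent otherwise.
After the ground-state energy is removed, the pressure is $\log2$ times the mean number of percolation clusters.
This is convex in $\{x_A\}$, by the concavity theorem of Dughmi, Roughgarden, and Yan for the expected rank of a matroid under Poisson sampling~\cite{DRY}.
Bond dilution therefore admits a GB inequality at zero temperature, although it admits none at any finite temperature.

A natural next problem is the corresponding classification for concavity.
Centered Gaussian couplings give a concave pressure~\cite{Concave}, and we do not know whether symmetric diluted couplings do so as well.

\end{document}
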